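# Asymptotically Gaussian posteriors without deconvolvability for the Vlasov–Fokker–Planck equation with smooth initial data

Claude

*Autonomous unpublished manuscript*

## Summary

We consider Bayesian recovery of the interaction potential in the periodic Vlasov–Fokker–Planck equation from $N$ noisy values of the phase-space density or of its spatial marginal. The initial state is smooth, positive and rapidly decaying in momentum, so the problem is more than polynomially ill-posed. The prior is a fixed Gaussian measure on $H^{3d+8}$, which need be neither rescaled nor truncated, and the truth lies in its reproducing kernel Hilbert space (RKHS).

We prove that the relative entropy of the whole posterior with respect to the Gaussian posterior of the linearised model tends to zero, provided the truth excites every Fourier mode that can be excited at all. This condition is generic, involves no quantitative lower bound, and cannot be omitted. For phase-space data nothing more is needed. For density data we also assume either a Penrose condition along the true solution, or that the initial state and both potentials are entire in position.

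Under these hypotheses both kinds of data recover the phase-space state at rate $N^{-1/2+\eta}$ for every $\eta>0$. If all modes are excited, credible balls for the potential in any continuous seminorm, enlarged by any factor $1+\delta$, have at least nominal asymptotic coverage.

## Introduction

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry normalised Lebesgue measure, and let $f_W$ solve
$$\partial_tf+p\cdot\nabla_qf-\nabla_q(V+W*\rho)\cdot\nabla_pf=\gamma\nabla_p\cdot(pf+\beta^{-1}\nabla_pf),\qquad f(0)=\phi,\tag{VFP}$$
on $[0,T]\times\mathbb T^d\times\mathbb R^d$, where $\rho=\rho_W=\int f_W\,dp$. Only the even, mean-zero potential $W$ is unknown. Following [1], we observe
$$Y_i=\mathcal G(W)(X_i)+\varepsilon_i,\qquad i=1,\dots,N,$$
with independent $\varepsilon_i\sim\mathcal N(0,1)$ and $X_i\sim\mu$, in one of two models:

i. $\mathcal G(W)=\rho_W$, and $\mu=\lambda$ is uniform on $[0,T]\times\mathbb T^d$;

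ii. $\mathcal G(W)=f_W$, and $\mu=\lambda\otimes\nu(p)dp$, with $\nu$ bounded, continuous and positive.

The theorems of [1] give contraction for the observed quantity, conditionally on PDE estimates. Its experiments, which use a band-limited initial state, suggest much more. They indicate that the Jacobian $J$ at the truth predicts the posterior through the covariance $(I+J^*J)^{-1}$, that high modes revert to the prior, and that the density is as informative as the full state. We prove asymptotic versions of these three statements under the hypotheses in the Summary (Theorems 2.4 and 2.6), and deduce coverage of credible sets (Theorem 2.7). The potentials and initial state of the baseline experiment in [1] satisfy all our hypotheses (Proposition 3.2).

For the overdamped equation, the recovery rates of [2] and the log-concave approximation of [3] require deconvolvability, that is, a polynomial lower bound on the Fourier coefficients of $\phi$. No smooth state satisfies this. The nonlinear Bernstein–von Mises theorems of [4, 5] concern functionals or weak norms, and use rescaled priors and stability estimates for the parameter. Further Gaussian approximation and coverage results are in [6, 7, 8], while [9] reduces certain problems to linear ones by reparametrisation. For linear problems, including severely ill-posed ones, conservative coverage goes back to [10]. To our knowledge, no total variation approximation of an infinite-dimensional posterior was available for a severely ill-posed nonlinear PDE problem.

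The difficulty is that, for Sobolev priors, $h=W-W_0$ decays more slowly than any power of $N$ under the posterior. A remainder of size $\|h\|^2$ would therefore swamp the noise. In (VFP), however, the leading remainder is a smoothing operator applied to $h*(\rho_W-\rho_{W_0})$, which is $h$ times a *weak norm of the prediction error*. This is a Hilbert–Schmidt version of the tangential cone condition of [11]. Section 1 shows that it suffices, however slowly $h$ tends to zero, and Section 2 verifies it.

For model i. we must also recover the force from the density, which is done in the Appendix. There we use two known ideas. One is the moment identity combined with a shrinking analyticity radius, used by Le Bouëdec [12] to prove injectivity for Vlasov–Poisson. The other is the Volterra estimate and Penrose inversion of Han-Kwan and Rousset [13]. Standard facts on Gaussian measures can be found in [14, Ch. 2].

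## 1. Gaussian approximation without a stability estimate for the parameter

Let $\Pi$ be a centred Gaussian measure with full support on a separable Hilbert space $(\mathcal W,\|\cdot\|)$, with RKHS $\mathcal H$. The data $D_N$ are generated by $W_0\in\mathcal H$. Let $\mathcal F$ be a separable Hilbert space, continuously embedded in the bounded continuous functions on the design space, with $\|uv\|_{\mathcal F}\le C\|u\|_{\mathcal F}\|v\|_{\mathcal F}$. Let $\mathcal G:\mathcal W\to\mathcal F$ be continuous and $A:\mathcal W\to\mathcal F$ bounded and linear.

We write $h=W-W_0$, $\Delta(h)=\mathcal G(W)-\mathcal G(W_0)$ and $\|\cdot\|_\mu=\|\cdot\|_{L^2(\mu)}$. The notation $a\preceq b$ means $a\le C(1+\|h\|)^Cb$ with $C$ independent of $h$. Put
$$\vec u=(u(X_i))_{i\le N},\qquad Jh=\overrightarrow{Ah},\qquad \ell(z)=\langle z,\varepsilon\rangle-\tfrac12|z|^2\quad(z\in\mathbb R^N).$$
The posterior and its linearisation are
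$$d\Pi(\cdot\mid D_N)\propto e^{\ell(\vec\Delta(h))}d\Pi,\qquad d\Gamma_N\propto e^{\ell(Jh)}d\Pi .$$
Taking adjoints and covariances in $\mathcal H$, we have
$$\Gamma_N=\mathcal N(W_N^*,\Sigma),\qquad\Sigma=(I+J^*J)^{-1},\qquad W_N^*=W_0+\Sigma(J^*\varepsilon-W_0).$$
Note that $\Sigma\le I$, $J\Sigma J^*\le I$ and $\Sigma J^*J\Sigma\le\Sigma$. Hence any bounded linear map $Q$ from $\mathcal W$ to a Hilbert space satisfies
$$E_\varepsilon|Q(W_N^*-W_0)|^2\le(1+\|W_0\|_{\mathcal H}^2)\operatorname{tr}(Q\Sigma Q^*).\tag{1.1}$$

**Condition 1.1.** There are continuous seminorms $\|\cdot\|_*$ and $[\cdot]$ on $\mathcal W$ with the following properties.

a) For $\Phi\in\{\Delta,A\}$ and every $\theta\in(0,1)$, we have $\|\Phi(h)\|_{\mathcal F}+\|h\|_*\preceq\|\Phi(h)\|_\mu^\theta$. On each bounded set, $\|\Phi(h)\|_\mu\le C\|h\|_*$.

b) The logarithm of the $\delta$-covering number of the unit ball of $\mathcal W$ in $\|\cdot\|_*$ is $O(\delta^{-\kappa})$ for every $\kappa>0$. Also $[h]\to0$ as $\|h\|_*\to0$, uniformly on bounded sets.

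c) There are functions $s_j$ with $\sum_j\|s_j\|_\infty^{3/2}<\infty$, a Hilbert–Schmidt operator $\mathcal T:L^2(\mu)\to\ell^2$, and measurable maps $b,e,\vartheta$ such that
$$\Delta(h)=Ah+\sum_jb_j(h)s_j+e(h),$$
$$|b(h)|\le[h]\big(|\mathcal T\Delta(h)|+\vartheta(h)\big),\qquad\|e(h)\|_{\mathcal F}\le\vartheta(h)\preceq\|\Delta(h)\|_\mu^{3/2}.$$

Statements made "under the posterior" or "under $\Gamma_N$" refer to the joint law of the data and a draw from that measure. Let $\bar W_N$ be the posterior mean.

**Theorem 1.2 (Gaussian approximation).** Under Condition 1.1, in probability,
$$\mathrm{KL}\big(\Pi(\cdot\mid D_N)\,\|\,\Gamma_N\big)\to0,\qquad\big\|\Pi(\cdot\mid D_N)-\mathcal N(\bar W_N,\Sigma)\big\|_{TV}\to0.\tag{BvM}$$
Moreover, under the posterior:

- $\|h\|$ and $\sqrt N|\mathcal T'\Delta(h)|$ are bounded in probability, for every Hilbert–Schmidt $\mathcal T'$;
- $[h]$, $\sqrt N|b(h)|$, $\sqrt N\vartheta(h)$ and $N^{1/2-\eta}\|\Delta(h)\|_\mu$ tend to zero in probability, for every $\eta>0$.

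The next lemma replaces the usual rescaling of the prior. It shows that on $\{\|h\|\approx R\}$ the nonlinearity gains a factor $e^{o(R^2)}$, which the Gaussian tail absorbs.

**Lemma 1.3 (dimension-free comparison).** Fix $M\ge1$. Let $J:\mathcal W\to\mathbb R^N$, $S:\ell^2\to\mathbb R^N$ and $B:\mathbb R^N\to\ell^2$ be deterministic. Suppose that $\|B\|_{HS}\le1$ and that the columns of $S$ satisfy $\sum_j|S_j|^{3/2}\le M$. On a measurable set $\Theta$, let $z=Jh+Sb$, where $b=b(h)$ is measurable and $|b|\le M\|h\|(1+|Bz|)$. Then
$$\int_\Theta e^{\ell(z)+|Bz|^2/64+c\|h\|^2}d\Pi=O_P(1)\int e^{\ell(Jh)}d\Pi,\qquad c=\frac1{64E_\Pi\|W\|^2},$$
uniformly in $N,J,S,B,\Theta,b$.

*Proof.* Split $\Theta$ into the part where $\|h\|\le R=1$ and the shells $R/2<\|h\|\le R$, $R=2,4,\dots$. Fix $R$ and put $t=8MR$. Hadamard's inequality gives
$$d_t:=\log\det(I+t^2S^*S)\le\sum_j\log(1+t^2|S_j|^2)\le CR^{3/2}.$$

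*Step 1: replacing $b$ by a Gaussian nuisance parameter.* The quadratic $\tilde\ell(z)=\ell(z)+|Bz|^2/32$ has Hessian between $-I$ and $0$. For a standard Gaussian sequence $g$, completing the square therefore gives
$$\sup_{b'}e^{\tilde\ell(Jh+Sb')-|b'|^2/(2t^2)}\le e^{d_t/2}E_ge^{\tilde\ell(Jh+tSg)}.$$
On the shell, $|b|^2/(2t^2)\le(1+|Bz|^2)/64$. So the shell contributes at most
$$Ce^{d_t/2-cR^2/4}Z_t\int e^{|\xi|^2}d\pi_t,\qquad\xi=\big(B(Jh+tSg)/\sqrt{32},\ \sqrt{2c}\,h\big).$$
Here $Z_t=E_g\int e^{\ell(Jh+tSg)}d\Pi$, and $\pi_t$ is the posterior of the linear Gaussian model with parameter $(W,g)$, operator $(J,tS)$ and truth $(W_0,0)$.

*Step 2: the exponential moment.* Under $\pi_t$ the covariance of $\xi$ has trace at most $1/32+2cE_\Pi\|W\|^2=1/16$. Thus $\int e^{|\xi|^2}d\pi_t\le2e^{2|m|^2}$, where $m$ is the mean of $\xi$. By (1.1) for the enlarged model, $E_\varepsilon|m|^2\le C$.

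*Step 3: the normalising constant.* Put $y=\varepsilon+JW_0$ and $\Lambda_t=I+JJ^*+t^2SS^*$. Then
$$Z_t=e^{|\varepsilon|^2/2}(\det\Lambda_t)^{-1/2}e^{-\langle y,\Lambda_t^{-1}y\rangle/2}.$$
Hence $2\log(Z_t/Z_0)\le\langle y,Dy\rangle$, where $D=\Lambda_0^{-1}-\Lambda_t^{-1}$ satisfies $0\le D\le\Lambda_0^{-1}$. In particular $\langle JW_0,DJW_0\rangle\le\|W_0\|_{\mathcal H}^2$. With $H=t^2\Lambda_0^{-1/2}SS^*\Lambda_0^{-1/2}$, we also have
$$\operatorname{tr}D\le\operatorname{tr}\big(I-(I+H)^{-1}\big)\le\log\det(I+H)\le d_t.$$

*Step 4: summation.* The shell thus contributes at most $Z_0e^{-cR^2/4+U_R}$, with $U_R\ge0$ and $EU_R\le CR^{3/2}$. The variable $U=\sum_RR^{-7/4}U_R$ has uniformly bounded expectation. Hence $\sum_Re^{-cR^2/4+UR^{7/4}}=O_P(1)$. ∎

*Proof of Theorem 1.2.* Write $(\mathcal Tu)_j=\langle u,\tau_j\rangle_\mu$ and $(\mathcal T_Nz)_j=N^{-1/2}\langle z,\vec\tau_j\rangle$, so that $E\|\mathcal T_N\|_{HS}^2=\|\mathcal T\|_{HS}^2$. An orthonormal basis $(u_a)$ of $\mathcal F$ satisfies $\sup_x\sum_au_a(x)^2<\infty$. Computing second moments in this basis gives $\Xi_N=O_P(1)$ such that, for all $u\in\mathcal F$,
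$$\frac{|\langle\vec u,\varepsilon\rangle|}{\sqrt N}+\frac{|\sum_i(u(X_i)-\int u\,d\mu)|}{\sqrt N}+|\mathcal T_N\vec u-\sqrt N\mathcal Tu|\le\Xi_N\|u\|_{\mathcal F}.\tag{1.2}$$
In particular, $|\ell(\vec u)+N\|u\|_\mu^2/2|\le C\sqrt N\,\Xi_N(\|u\|_{\mathcal F}+\|u\|_{\mathcal F}^2)$.

*Step 1: localisation.* Fix $0<\eta\le1/20$ and take $\theta=1-\eta/2$. Choose $0<\kappa\le\eta$ so small that the polynomial factors in a) and c) are $O(N^{\eta/4})$ when $\|h\|\le N^\kappa$. For such $h$ and $\Phi\in\{\Delta,A\}$,
$$\|\Phi(h)\|_{\mathcal F}+\|h\|_*\le CN^{\eta/2}\big(\|\Phi(h)\|_\mu\vee N^{-1/2}\big).\tag{1.3}$$
Define
$$\Theta_N^\Phi=\{\|h\|\le N^\kappa,\ \|\Phi(h)\|_\mu\le N^{-1/2+\eta}\}.$$
With probability tending to one, $\ell(\vec\Phi(h))\le-N^{2\eta}/4$ on the rest of the ball $\{\|h\|\le N^\kappa\}$. Since $Ee^{\ell(\vec\Phi(h))}=1$, Fernique's theorem shows that the integral of $(1+\|h\|^2)e^{\ell(\vec\Phi(h))}$ outside that ball is $O_P(e^{-c'N^{2\kappa}})$.

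To bound the normalising constant from below, choose $M$ with $\Pi(\|W\|\le M)\ge1/2$. By b), this ball is covered by $\exp(N^{o(1)})$ translates of $\mathcal B=\{\|h\|\le2M,\|h\|_*\le N^{-2}\}$. Anderson's inequality and the Cameron–Martin formula give $\Pi(W_0+\mathcal B)\ge\exp(-N^{o(1)})$. On $\mathcal B$ we have $\|\Phi(h)\|_{\mathcal F}\le C/N$, so $\ell(\vec\Phi(h))=o_P(1)$ uniformly.

Consequently the posterior $\Pi^\Phi$ built from $\Phi$ satisfies
$$\int_{(\Theta_N^\Phi)^c}(1+\|h\|^2)\,d\Pi^\Phi=O_P(e^{-N^\kappa}).\tag{1.4}$$

*Step 2: the likelihood remainder.* On $\Theta_N=\Theta_N^\Delta$ we have $\vartheta(h)\le CN^{-3/4+2\eta}$. Let $S$ have columns $N^{-1/2}\vec s_j$, and set
$$b_N=\sqrt N\,b(h),\qquad z=\vec\Delta(h)-\vec e(h)=Jh+Sb_N.$$
By (1.2) and (1.3), uniformly on $\Theta_N$,
$$\ell(\vec\Delta(h))-\ell(z)=O_P(N^{-1/4+4\eta})=o_P(1),\qquad\mathcal T_Nz-\sqrt N\mathcal T\Delta(h)=o_P(1).$$
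Put $B=M^{-1}(\mathcal T_N,S^*)$. For large $M$ the design event $\|B\|_{HS}\le1$ has probability arbitrarily close to one, and we work on it. Up to an event of vanishing probability, c) gives
$$|b_N|\le M[h](1+|Bz|)\quad\text{on }\Theta_N.\tag{1.5}$$
Let $\varrho(h)=\ell(\vec\Delta(h))-\ell(Jh)$. Since $\ell(z)-\ell(Jh)=\langle b_N,S^*\varepsilon-S^*z\rangle+\frac12|Sb_N|^2$ and $|S^*\varepsilon|=O_P(1)$,
$$|\varrho(h)|\le O_P(1)\,[h](1+\|h\|)(1+|Bz|)^2+o_P(1)\quad\text{uniformly on }\Theta_N.\tag{1.6}$$

*Step 3: behaviour under $\Gamma_N$.* By (1.1) and the covariance bounds preceding it, $\|h\|$ and $|BJh|$ are bounded in probability under $\Gamma_N$. Step 1, applied to $A$ with $\eta/2$, gives $\|h\|_*\le CN^{-1/2+3\eta/4}$ with probability tending to one. Hence $[h]\to0$ by b), and $\Gamma_N(\Theta_N)\to1$ by a).

Now $|Bz|\le|BJh|+C[h](1+|Bz|)$ by (1.5), so $|Bz|$ is bounded in probability. Thus $\varrho\to0$ in probability under $\Gamma_N$, and
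$$Z:=\int e^\varrho\,d\Gamma_N\ge1-o_P(1).$$

*Step 4: conclusion.* Apply Lemma 1.3 conditionally on the design. Together with Steps 2 and 3, it gives
$$\int_{\Theta_N}e^{|Bz|^2/64+c\|h\|^2}\,d\Pi(\cdot\mid D_N)=O_P(1).$$
As $\|h\|_*\to0$ uniformly on $\Theta_N$, it follows from b) that $[h]\to0$ under the posterior. The other listed properties follow from (1.4), (1.5) and Step 2, because c) remains true when $\mathcal T$ is replaced by $(\mathcal T,\mathcal T')$.

By (1.6) and uniform integrability, the posterior integral of $|\varrho|$ over $\Theta_N$ is $o_P(1)$. Outside $\Theta_N$ we use (1.4) and
$$\varrho\le\tfrac12|Jh-\varepsilon|^2\le O_P(N)(1+\|h\|^2).$$
Therefore $\mathrm{KL}=\int\varrho\,d\Pi(\cdot\mid D_N)-\log Z\le o_P(1)$.

Finally, the entropy inequality applied to multiples of $l\in\mathcal W^*$ gives
$$|l(\bar W_N-W_N^*)|^2\le2\,\mathrm{KL}\cdot\operatorname{Var}_{\Gamma_N}(l).\tag{1.7}$$
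So $\bar W_N-W_N^*\to0$ in the Cameron–Martin norm of $\Gamma_N$. Pinsker's inequality completes the proof. ∎

## 2. Gaussian posteriors for the kinetic model

### 2.1. Assumptions

Let $d\ge1$ and $T,\gamma,\beta>0$ be arbitrary, and let $V\in C^\infty(\mathbb T^d)$. Let $\phi$ be a strictly positive probability density in the Schwartz space $\mathcal S$ of $\mathbb T^d\times\mathbb R^d$.

Fix a nonempty symmetric set $\mathcal K\subset\mathbb Z^d\setminus\{0\}$, the main case being $\mathcal K=\mathbb Z^d\setminus\{0\}$. Let $\mathcal W$ be the closed span of $\{\cos(k\cdot q):k\in\mathcal K\}$ in $H^{3d+8}(\mathbb T^d)$. The prior $\Pi$ and the truth $W_0\in\mathcal H$ are as in Section 1. We write $f_0=f_{W_0}$ and $\rho_0=\rho_{W_0}$ for the true trajectory.

**Definition 2.1.** The set of *excited modes* of $W$ is
$$\mathcal A(W)=\{k\in\mathcal K:\hat\rho_W(\cdot,k)\not\equiv0\text{ on }[0,T]\}.$$
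We call $W_0$ *regular* if $\mathcal A(W)\subset\mathcal A(W_0)$ for all $W\in\mathcal W$, and *fully excited* if $\mathcal A(W_0)=\mathcal K$.

Fully excited potentials are regular, and regular potentials are generic (Proposition 3.1).

**Assumption 2.2 (for model i. only).** One of the following holds.

**(P)** For all $t\le T$, $q\in\mathbb T^d$, $|\omega|=1$ and $\operatorname{Re}z\ge0$,
$$\mathcal P(t,q,z,\omega):=\int_0^\infty\tau e^{-z\tau}\int e^{-i\tau\omega\cdot p}f_0(t,q,p)\,dp\,d\tau\ne0.$$

**(E)** The Fourier coefficients in $q$ of $V$, $W_0$ and $\phi$ decay faster than every exponential, those of $\phi$ in each Schwartz seminorm in $p$.

**Remark 1 (on the two alternatives).** Neither condition restricts the prior or its draws. Condition (P) holds if $f_0(t,q,\cdot)$ is always log-concave. Indeed, its marginal $m$ in direction $\omega$ is then log-concave, and $\mathcal P=-\int m'(s)(s-\zeta)^{-1}ds$ with $\zeta=iz$.

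A zero with $\operatorname{Im}\zeta>0$ would give $\int m'(s)(s-s_0)|s-\zeta|^{-2}ds=0$ for every real $s_0$, which is false at a maximum $s_0$ of $m$. At a real zero, the Plemelj formula gives $m'(\zeta)=0$. Then $\zeta$ is a maximum and $\mathcal P>0$, again a contradiction.

By (A.4) below, (P) is an open condition on $f_0$. It therefore holds for local Maxwellian $\phi$ when $T$ is small.

### 2.2. Forward regularity

Put $|g|_n=\|\langle p\rangle^ng\|_{L^2}$ and
$$\|g\|_m^2=\sum_{|a|+|b|\le m}|\partial_q^a\partial_p^bg|_m^2,\qquad|||g|||_m=\max_{j\le m}\sup_{t\le T}\|\partial_t^jg\|_m,$$
$$\|g\|_{s,\sigma}^2=\sum_k\langle k\rangle^{2s}e^{2\sigma\langle k\rangle}|\hat g(k,\cdot)|_{d+2}^2.$$
The last notation is also used for functions of $q$ alone. With $F=-\nabla(V+W_0*\rho_0)$ and $r_g=\int g\,dp$, define
$$Lg=\partial_tg+p\cdot\nabla_qg+F\cdot\nabla_pg-\gamma\nabla_p\cdot(pg+\beta^{-1}\nabla_pg),$$
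$$\mathcal Lg=Lg-\nabla(W_0*r_g)\cdot\nabla_pf_0,\qquad\mathcal Rv=\mathcal L^{-1}(\nabla v\cdot\nabla_pf_0).$$
Inverses are taken with zero initial data.

Let $\delta f=f_W-f_0$, $\delta\rho=\rho_W-\rho_0$ and $u=h*\rho_0+W*\delta\rho$. Subtracting the two equations gives
$$L\,\delta f=\nabla u\cdot\nabla_pf_W,\tag{2.1}$$
$$\delta f=\mathcal R(h*\rho_0)+\mathcal R(h*\delta\rho)+\mathcal L^{-1}(\nabla u\cdot\nabla_p\delta f).\tag{2.2}$$
The linearisation $Ah$ is $\mathcal R(h*\rho_0)$ in model ii. and its marginal in model i. We take $\mathcal F=H^{d+1}$ of the design space, and
$$\|h\|_*=\|\nabla h*\rho_0\|_{L^2(\lambda)}.$$

**Lemma 2.3 (polynomial bounds).**

a) For every $W\in\mathcal W$, (VFP) has a unique solution in $C^\infty([0,T];\mathcal S)$. It is positive, and $|||f_W|||_m\preceq1$ for all $m$.

b) If $G=G_0+\nabla_p\cdot G_1$ and $g$ is $L^{-1}G$ or $\mathcal L^{-1}G$, then
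$$\|g(t)\|^2\le C\int_0^t(\|G_0\|^2+\|G_1\|^2)$$
in each norm $\|\cdot\|_m$ with $m\ge d$, and each norm $\|\cdot\|_{s,0}$ with $s\in\mathbb R$. Also $|||g|||_m\le C|||G|||_{m'}$ for some $m'=m'(m)$.

c) On bounded sets of $h$, both $\delta f$ and $\mathcal R(h*\rho_0)$ are bounded by $C\|h\|_*$ in $\sup_t\|\cdot\|_{0,0}$.

*Proof.* If $Lg=G_0+\nabla_p\cdot G_1$, with $F$ replaced by any bounded force $\tilde F(t,q)$, integration by parts gives
$$\tfrac d{dt}|g|_n^2\le C\big(|g|_n^2+n\|\tilde F\|_\infty^2|g|_{n-1}^2+|G_1|_n^2\big)+2\langle G_0,g\rangle_n.\tag{2.3}$$
The diffusion has absorbed the derivative on $G_1$, and $C$ does not depend on $\tilde F$.

Apply this to $\partial_q^a\partial_p^bf_W$ with $\tilde F=-\nabla(V+W*\rho_W)$, inducting lexicographically on $(|b|,|a|,n)$. There are three kinds of commutator. Friction gives a constant multiple of the same derivative. Transport gives terms with fewer $p$-derivatives. The force gives $\nabla_p\cdot(\partial^c\tilde F\,\partial_q^{a-c}\partial_p^bf_W)$ with $c\ne0$.

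Furthermore $\|\tilde F\|_\infty\preceq1$, and
$$\|\partial^c\tilde F\|_\infty\le C+C\|W\|_{C^2}\|\rho_W\|_{H^{|c|-1}}.$$
Thus every factor depending on $W$ multiplies quantities already bounded, and Grönwall's inequality gives polynomial bounds. Time derivatives are read from the equation.

The same bounds hold uniformly for the Picard iterates obtained by freezing the force. Their convergence, and uniqueness, follow from (2.3) for differences. Solvability of the linear problems and positivity follow from the Feynman–Kac formula recalled in the Appendix. This proves a).

Differentiating in the same way proves b) for $\|\cdot\|_m$. For the Fourier norms, move $\nabla_p\cdot(Fg)$ into the source and apply (2.3) with $\tilde F=0$ to each mode. This gives
$$\tfrac d{dt}\|g\|_{s,\sigma}^2\le C(\|g\|_{s,\sigma}^2+\|G_1\|_{s,\sigma}^2)+2\langle G_0,g\rangle_{s,\sigma}\tag{2.4}$$
whenever $\sup_t\sum_l\langle l\rangle^{|s|}e^{\sigma|l|}|\hat F(t,l)|<\infty$. The extra term in $\mathcal L$ is a bounded operator in the norms of b).

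Finally, c) follows from b), (2.1) and Grönwall's inequality. ∎

We use repeatedly that, on a compact smooth domain or a product of such domains, $\|v\|_{C^m}\le C\|v\|_{L^2}^\theta\|v\|_{C^{m'}}^{1-\theta}$ for any $\theta<1$ and large $m'$. Applied to $u$, this and Lemma 2.3 show that $W\mapsto f_W$ is continuous in every norm $|||\cdot|||_m$.

We also need the moments $(r,j,Q)=\int(1,p,p\otimes p)g\,dp$. If $Lg=\nabla v\cdot\nabla_p\tilde f$, they satisfy
$$\partial_tr=-\nabla\cdot j,\qquad\partial_t^2r=\nabla\cdot(r_{\tilde f}\nabla v)+\nabla\cdot(\nabla\cdot Q-Fr+\gamma j).\tag{M}$$

### 2.3. Stability of the state and structure of the remainder

**Theorem 2.4 (the observable determines the state).** In model ii., and in model i. under Assumption 2.2, for every $m$ and $\theta\in(0,1)$ there is $C$ such that
$$|||f_W-f_0|||_m+\|h\|_*\le C(1+\|h\|)^C\|\mathcal G(W)-\mathcal G(W_0)\|_\mu^\theta\quad\text{for all }W\in\mathcal W.$$
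Likewise, $|||\mathcal R(h*\rho_0)|||_m+\|h\|_*\preceq\|Ah\|_\mu^\theta$. No condition on the excited modes is needed.

*Proof.* Put $y=\|\Delta(h)\|_\mu\preceq1$.

*Model ii.* No directional derivative of $f_0(t,q,\cdot)$ vanishes identically. By compactness, there is a cutoff $\chi(p)\ge0$ for which $\mathsf M(t,q)=\int\chi\,\nabla_pf_0\otimes\nabla_pf_0\,dp$ is uniformly invertible. Set $\zeta=\chi\mathsf M^{-1}\nabla_pf_0$. Then (2.1) gives
$$\nabla u=\int\zeta\,(L\delta f-\nabla u\cdot\nabla_p\delta f)\,dp.$$
All derivatives of $u$ and $\delta f$ are $\preceq1$, and $\nu$ is bounded below on a ball containing $\operatorname{supp}\chi$. Interpolating $\delta f$ on that ball gives $\|u\|_{C^m}\preceq y^\theta$. Now (2.1) bounds $\delta f$, and $h*\rho_0=u-W*\delta\rho$ bounds $\|h\|_*$.

*Model i.* Let $\mathcal Dv=\partial_t^2r_g$ for $g=L^{-1}(\nabla v\cdot\nabla_pf_0)$, and let $x(\tau)=\|h*\rho_0\|_{L^2((0,\tau)\times\mathbb T^d)}$. The Appendix proves that, for every $\theta<1$ and uniformly in $\tau\le T$,
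$$x(\tau)\le C\|h\|^{1-\theta}\|\mathcal D(h*\rho_0)\|_{L^2((0,\tau)\times\mathbb T^d)}^\theta.\tag{Inv}$$
With $g_2=L^{-1}(\nabla u\cdot\nabla_p\delta f)$, equation (2.1) yields
$$\mathcal D(h*\rho_0)=\partial_t^2\delta\rho-\mathcal D(W*\delta\rho)-\partial_t^2r_{g_2}.$$
The first two terms on the right are $\preceq y^\theta$, by interpolation on $[0,T]\times\mathbb T^d$. For the third, (M), (2.1), Lemma 2.3 and interpolation in $q$ alone give, for some $m$,
$$\|\partial_t^2r_{g_2}\|_{L^2((0,\tau)\times\mathbb T^d)}\preceq\|u\|_{L^2(0,\tau;H^m)}^2\preceq x(\tau)^{2\theta}+y^{2\theta}.$$
Taking $\theta^2\ge3/4$ and using $x\preceq1$, we obtain
$$x(\tau)\le a+\Lambda x(\tau)^{3/2},\qquad a=\Lambda y^{\theta^2},\qquad\Lambda=C(1+\|h\|)^C.$$
The function $x$ is continuous and $x(0)=0$. So $x(T)\le2a$ if $8\Lambda^2a<1$. Otherwise $x(T)\preceq1\preceq a$. In both cases $x(T)\preceq y^{\theta^2}$. Interpolation then bounds $u$, and (2.1) bounds $\delta f$. As $\theta<1$ is arbitrary, the claim follows.

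For the linear assertion, $g=\mathcal R(h*\rho_0)$ solves $Lg=\nabla(h*\rho_0+W_0*r_g)\cdot\nabla_pf_0$. Both arguments apply with the quadratic terms absent. ∎

**Lemma 2.5.** If $W_0$ is regular, Condition 1.1 holds in model ii., and in model i. under Assumption 2.2, with
$$[h]=\sup_{k\in\mathcal A(W_0)}\langle k\rangle^{3d+7}|\hat h(k)|.$$

*Proof.* Part a) follows from Theorem 2.4 and Lemma 2.3 c). For b), smoothness of $\rho_0$ gives $\|h\|_*\le C_m\|h\|_{H^{-m}}$ for every $m$, which implies the covering bound. Also $[h]\le C_K\|h\|_*+C\|h\|/K$ for every $K$. It remains to prove c).

*Step 1: smoothing in time.* Let $\psi_{n,k}=c_n(t)e_k(q)$ be the orthonormal basis of $L^2(\lambda)$ formed from $c_n\propto\cos(\pi nt/T)$ and the real trigonometric basis $e_k$. Since $h$ is even, $h*\psi_{n,k}=\hat h(k)\psi_{n,k}$.

Put $a=\nabla e_k\cdot\nabla_pf_0$. The primitives $C_n=\int_0^tc_n$ and $\tilde C_n=\int_0^tC_n$ are $O(\langle n\rangle^{-1})$ and $O(\langle n\rangle^{-2})$ respectively. Applying $\mathcal L$ to both sides verifies
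$$\mathcal R\psi_{n,k}=C_na-\tilde C_n\mathcal La+\mathcal L^{-1}(\tilde C_n\mathcal L^2a).$$
Since $r_a=0$, Lemma 2.3 b) with $m=d+1$ and Sobolev embedding give
$$\|\mathcal R\psi_{n,k}\|_\infty\le C\langle n\rangle^{-1}\langle k\rangle^{d+4},\qquad\|r_{\mathcal R\psi_{n,k}}\|_\infty\le C\langle n\rangle^{-2}\langle k\rangle^{d+4}.\tag{2.5}$$

*Step 2: the expansion.* In model i., let $\mathcal Og=r_g$ and $w_n=\langle n\rangle$. In model ii., let $\mathcal Og=g$ and $w_n=1$. Define
$$s_{n,k}=w_n\langle k\rangle^{-2d-4}\mathcal{OR}\psi_{n,k},\qquad b_{n,k}=w_n^{-1}\langle k\rangle^{2d+4}\hat h(k)\langle\delta\rho,\psi_{n,k}\rangle.$$
Then $\|s_{n,k}\|_\infty\le C\langle n\rangle^{-1}\langle k\rangle^{-d}$, which is $3/2$-summable, and $\sum b_{n,k}s_{n,k}=\mathcal{OR}(h*\delta\rho)$.

Let $e(h)$ be $\mathcal O$ applied to the last term of (2.2). By Theorem 2.4, that term and $g_2=L^{-1}(\nabla u\cdot\nabla_p\delta f)$ are $\preceq\|\Delta(h)\|_\mu^{3/2}$ in every norm $|||\cdot|||_m$.

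Regularity of $W_0$ gives $b_{n,k}=0$ for $k\notin\mathcal A(W_0)$. Hence
$$|b|\le[h]\,|\mathcal E\delta\rho|,\qquad\mathcal Er:=\big(w_n^{-1}\langle k\rangle^{-d-3}\langle r,\psi_{n,k}\rangle\big)_{n,k}.$$
In model i., $\mathcal T=\mathcal E$ is Hilbert–Schmidt, and the proof is complete.

*Step 3: the operator $\mathcal T$ in model ii.* Consider any $g=L^{-1}(\nabla v\cdot\nabla_pf_0)$ with $v$ smooth, and let $w=\int_0^t\nabla v$. Integrate $\nabla v=\int\zeta Lg\,dp$ in time and move the derivatives off $g$. This gives $\|w\|_{L^2_tH^{-1}_q}\le C\|g\|_\mu$. Moreover,
$$g=w\cdot\nabla_pf_0-L^{-1}\big((p\cdot\nabla_qw)\cdot\nabla_pf_0+w\cdot L\nabla_pf_0\big).$$
Lemma 2.3 b) with $s=-2$, and $\partial_tr_g=-\nabla\cdot j$, give $\|r_g\|_{H^1_tH^{-3}_q}\le C\|g\|_\mu$.

The map $\mathcal E$ is Hilbert–Schmidt on $H^1_tH^{-3}_q$, since $\sum\langle n\rangle^{-2}\langle k\rangle^{-2d}<\infty$. So $g\mapsto\mathcal Er_g$ extends from this linear space of solutions to a Hilbert–Schmidt operator $\mathcal T$ on $L^2(\mu)$. The function $\delta f-g_2$ belongs to that space. Therefore
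$$|\mathcal E\delta\rho-\mathcal T\Delta(h)|\preceq\|\Delta(h)\|_\mu^{3/2},$$
which proves c). ∎

### 2.4. Posterior theorems

**Theorem 2.6 (Bernstein–von Mises theorem).** In the setting of Section 2.1, let $W_0\in\mathcal H$ be regular. Consider model ii., or model i. under Assumption 2.2.

a) The approximations (BvM) hold.

b) For all $m$ and $\eta>0$, $\Pi\big(|||f_W-f_0|||_m\le N^{-1/2+\eta}\mid D_N\big)\to1$ in probability.

c) Suppose the cosine coefficients are independent under $\Pi$, and fix $\eta>0$. The total variation distance between the posterior and prior laws of $(\hat W(k))_{|k|>K_N}$ tends to zero in probability for $K_N=N^\eta$. Under (E) one may take $K_N=\eta\log N$.

d) Let $\psi\in L^2(\mu)$, and let $\tilde\psi$ be its projection onto the closure of $A\mathcal W$. The posterior law of
$$\sqrt N\langle\psi,\mathcal G(W)-\mathcal G(W_0)\rangle_\mu-N^{-1/2}\sum_i\varepsilon_i\tilde\psi(X_i)$$
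converges weakly, in probability, to $\mathcal N(0,\|\tilde\psi\|_\mu^2)$. The variance is the information bound $\sup_{Ah\ne0}\langle\psi,Ah\rangle_\mu^2/\|Ah\|_\mu^2$.

**Theorem 2.7 (credible sets).** Assume in addition that $W_0$ is fully excited, and let $\alpha\in(0,1)$.

a) Let $|\cdot|_N$ be any deterministic sequence of continuous seminorms on $\mathcal W$. Let $R_N$ be the posterior $(1-\alpha)$-quantile of $|W-\bar W_N|_N$. For every $\delta>0$,
$$\liminf_NP\big(|W_0-\bar W_N|_N\le(1+\delta)R_N\big)\ge1-\alpha.$$

b) Fix $x=(t,q,p)$ such that $l(h)=\mathcal R(h*\rho_0)(x)$ is not the zero functional. The equal-tailed $(1-\alpha)$-credible interval for $f_W(x)$ has asymptotic coverage at least $1-\alpha$, and length $O_P(N^{-1/2+\eta})$ for all $\eta>0$. This includes model i., where momenta are never observed.

*Proof of Theorem 2.6.* Parts a) and b) follow from Theorems 1.2 and 2.4 and Lemma 2.5.

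For c) it suffices to consider $\Gamma_N$. Split $J=(J_L,J_H)$ into low and high modes, and put $\Lambda_0=I+JJ^*$. The high modes have precision $I+J_H^*(I+J_LJ_L^*)^{-1}J_H$ and mean $J_H^*\Lambda_0^{-1}(\varepsilon+JW_0)$. Their expected relative entropy with respect to the prior is therefore at most
$$CE\|J_H\|_{HS}^2\le CN\sup_{|k|>K_N}\|\hat\rho_0(\cdot,k)\|_{L^2(0,T)}^2.$$
These coefficients decay faster than any power of $|k|$. Under (E) they decay faster than any exponential, as shown in the Appendix. This proves c).

For d), Theorem 1.2 allows us to replace $\Delta(h)$ by $Ah$, and then the posterior by $\Gamma_N$. Put $v=N^{-1/2}(\tilde\psi(X_i))_i$. By (1.2), with $\tilde\psi$ added to the $\tau_j$, and by (1.3)–(1.4),
$$\sqrt N\langle\psi,Ah\rangle_\mu=\langle v,Jh\rangle+o_P(1)\quad\text{under }\Gamma_N.$$
The Gaussian variable $\langle v,Jh\rangle$ has mean $\langle v,\varepsilon\rangle-\langle\Lambda_0^{-1}v,\varepsilon+JW_0\rangle$ and variance $|v|^2-|\Lambda_0^{-1/2}v|^2$.

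Now $|\Lambda_0^{-1/2}Jw|\le\|w\|_{\mathcal H}$ for $w\in\mathcal H$. Approximating $\tilde\psi$ by $Aw$ in $L^2(\mu)$ shows that $|\Lambda_0^{-1/2}v|=o_P(1)$. The mean is thus $\langle v,\varepsilon\rangle+o_P(1)$, and the variance tends to $\|\tilde\psi\|_\mu^2$. ∎

*Proof of Theorem 2.7. Step 1: the bias.* Full excitation and Theorem 2.4 make $A$ injective, so $A^*:L^2(\mu)\to\mathcal H$ has dense range. The vector $v=\Sigma W_0$ satisfies
$$\|v\|_{\mathcal H}^2+|Jv|^2=\langle W_0,v\rangle_{\mathcal H}\le\|W_0\|_{\mathcal H}^2.$$
By (1.2) applied to $(Av)^2$, we get $\|Av\|_\mu=o_P(1)$. Approximating $W_0$ by elements $A^*\psi$ then gives $\langle W_0,v\rangle_{\mathcal H}=o_P(1)$. Together with (1.7), this shows that
$$\bar W_N-W_0=\Sigma J^*\varepsilon+w_N,\tag{2.6}$$
where $w_N=o_P(1)$ in the Cameron–Martin norm of $\Gamma_N$. Given the design, $\Sigma J^*\varepsilon$ is centred Gaussian with covariance at most $\Sigma$.

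*Step 2: balls.* Fix $0<\pi_0<1-\alpha$, and let $r_N$ be the $\pi_0$-quantile of $|\cdot|_N$ under $\mathcal N(0,\Sigma)$. By (BvM), $R_N\ge r_N$ with probability tending to one. Anderson's inequality gives $P(|\Sigma J^*\varepsilon|_N\le r_N)\ge\pi_0$.

Every linear functional dominated by $|\cdot|_N$ has standard deviation at most $r_N/\pi_0$ under $\Gamma_N$. By Hahn–Banach, $|w_N|_N\le o_P(1)\,r_N$. Letting $\pi_0\uparrow1-\alpha$ proves a).

*Step 3: point values.* We claim that $\delta f(x)=l(h)+o_P(N^{-1/2})$ under the posterior. In model ii. this is part of Theorem 1.2. In model i., write
$$\mathcal R(h*\delta\rho)(x)=\sum_k\hat h(k)\langle\delta\rho,\kappa_k\rangle,\qquad\kappa_k=\sum_n(\mathcal R\psi_{n,k})(x)\,\psi_{n,k}.$$
By (2.5), $\|\kappa_k\|_\mu\le C\langle k\rangle^{d+4}$. The sum is thus bounded by $C[h]|\mathcal T'\delta\rho|$, where $\mathcal T'r=(\langle k\rangle^{-2d-4}\langle r,\kappa_k\rangle)_k$ is Hilbert–Schmidt. Theorem 1.2 and (2.2) prove the claim.

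Since $\|J\|^2\le CN$, we have $\sigma_N^2:=\operatorname{Var}_{\Gamma_N}(l)\ge c'/N$. The interval therefore has endpoints
$$f_0(x)+l(\bar W_N-W_0)\pm\sigma_N(z_{1-\alpha/2}+o_P(1)),$$
where $z_{1-\alpha/2}$ is the normal quantile. Coverage follows from (2.6), and the length bound from Theorem 2.6 b). ∎

## 3. The excitation condition

### 3.1. Genericity

**Proposition 3.1.** For any $V,\phi,\Pi$ as in Section 2.1, the regular potentials form a dense $G_\delta$ subset of $\mathcal H$.

*Proof.* Linearise at an arbitrary $W$. The difference $g=f_{W+sh}-f_W$ solves
$$g=\mathcal L^{-1}\nabla_p\cdot\big(s(f_W+g)\nabla h*(\rho_W+r_g)+g\nabla W*r_g\big).$$
By Lemma 2.3 b), the right side is a continuous polynomial in $(s,g)$ for the norm $\sup_t\|\cdot\|_{0,0}$. Its derivative in $g$ vanishes at the origin. The analytic implicit function theorem shows that $f_W$ is real analytic along every line.

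For each $k$, the set $\{W\in\mathcal W:k\in\mathcal A(W)\}$ is open. If nonempty, it meets the dense subspace $\mathcal H$, and by analyticity along lines its intersection with $\mathcal H$ is dense in $\mathcal H$. Baire's theorem concludes. ∎

### 3.2. The baseline experiment of [1]

**Proposition 3.2.** Let $d=1$, $V=-\cos q$ and $W_0=-\cos q+\frac12\cos2q-\frac14\cos3q$. Let $\phi$ be the product of $1+0.6\sin q+0.3\cos2q$ and the Maxwellian. For all $T,\gamma,\beta>0$, condition (E) holds and every nonzero mode is excited.

*Proof.* Condition (E) is clear. Put $U=V+W_0*\rho_0$. At time zero,
$$\hat\rho_0(1)=-0.3i,\qquad\hat\rho_0(2)=0.15,\qquad\hat U(1)=-0.5+0.15i,\qquad\hat U(2)=0.0375.$$
Also $\hat U(t,3)=-\hat\rho_0(t,3)/8=O(t^2)$, and $U$ has no higher modes.

Expand $\hat\rho_0(t,k)$ at $t=0$ by applying the backward generator repeatedly to $e^{-ikq}$ and integrating against $\phi$. Transport multiplies $p^ae^{-ik'q}$ by $-ik'p$. The force term $-ij\hat U(t,j)e^{ijq}\partial_p$ lowers $k'$ by $j$ and the degree in $p$ by one; call this a jump of size $j$. Friction and diffusion preserve $k'$ and do not raise the degree.

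Each jump therefore needs a transport factor. Jumps of size $\pm1$ or $\pm2$ cost $t^2$, and those of size $\pm3$ cost $t^4$. A term survives only if it ends at $|k'|\le2$.

For $k=2n+2$, the coefficient of $t^{2n}$ comes only from $n$ jumps of size 2. It is a positive multiple of $(-\hat U(2))^n\hat\rho_0(2)\ne0$.

For $k=3$, the coefficient of $t^2$ is
$$-\tfrac32\big(\hat U(1)\hat\rho_0(2)+2\hat U(2)\hat\rho_0(1)\big)=0.1125,$$
which is nonzero and real.

For $k=2n+1$ with $n\ge2$, three types of term contribute to $t^{2n}$:

- $n$ jumps of size 2, giving $(-2\hat U(2))^n\hat\rho_0(1)A_n$ with $A_n>0$;
- $n-1$ jumps of size 2 and one of size 1, giving $-(-2\hat U(2))^{n-1}\hat U(1)\hat\rho_0(2)B_n$;
- $n-2$ jumps of size 2 and one of size 3, giving a real number.

Each term of the first type yields $n$ terms of the second by shortening one jump, and this does not decrease any factor $k'$. Hence $B_n\ge nA_n$. The imaginary part of the coefficient is $0.0225\,(-0.075)^{n-1}(A_n-B_n)\ne0$. Negative modes follow by conjugation. ∎

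### 3.3. Regularity cannot be omitted

**Proposition 3.3.** There is an instance of model ii., satisfying all hypotheses of Theorem 2.6 except regularity, in which $\|\Pi(\cdot\mid D_N)-\Gamma_N\|_{TV}$ does not tend to zero in probability.

*Proof.* Take $d=1$ and $W=a_1\cos q+a_2\cos2q$ with independent standard normal coefficients. Let $W_0=0$, $\rho_0=1+\frac12\cos q$ and $V=-\beta^{-1}\log\rho_0$, and let $\phi$ be $\rho_0$ times the Maxwellian. Then $f_W\equiv\phi$ whenever $a_1=0$.

Put $g_{a_2}=\partial_{a_1}f_W|_{a_1=0}$ and $s=\sqrt Na_1$. By (2.2) at the base point $(0,a_2)$, the difference between the true and linearised log-likelihoods is
$$sN^{-1/2}\sum_i\varepsilon_i(g_{a_2}-g_0)(X_i)-\tfrac12s^2\big(\|g_{a_2}\|_\mu^2-\|g_0\|_\mu^2\big)+o_P(1).$$
The density of $(s,a_2)$ under $\Gamma_N$ is bounded below on compact sets, in probability. Total variation convergence would make the display asymptotically constant in measure on such sets. The coefficient of $s$ would then vanish, forcing $g_{a_2}=g_0$ for almost every $a_2$.

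Subtracting the two linearised equations gives $\hat r_{g_0}(\cdot,2)\equiv0$. But (M) gives $\partial_t^2r_{g_0}(0)=-\frac14\partial_q(\rho_0\sin q)$, whose second Fourier coefficient is nonzero. ∎

### 3.4. Summary and outlook

For smooth initial data, the validity of the Laplace approximation rests on which modes are excited, and not on how strongly they are excited. Our results are asymptotic for each fixed $W_0\in\mathcal H$, and we do not claim uniform coverage. The index $3d+8$ has not been optimised. We do not know whether Theorem 2.6 holds for density data when both (P) and (E) fail.

## Appendix

We prove (Inv). Let $v$ be smooth with zero spatial mean, and let $g=L^{-1}(\nabla v\cdot\nabla_pf_0)$ have moments $(r,j,Q)$, so that $\mathcal Dv=\partial_t^2r$. We show that there is $\delta>0$ such that, on every interval $I=[t_0,t_1]\subset[0,T]$ of length at most $\delta$,
$$\|v\|_{L^2(I\times\mathbb T^d)}^2\le C\Big(\|g(t_0)\|_+^2+\int_I\|\partial_t^2r\|_+^2\,dt\Big).\tag{A.1}$$
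Under (P), $\|\cdot\|_+=\|\cdot\|_{2,0}$. Under (E), we take $v=h*\rho_0$ and $\|\cdot\|_+=\|\cdot\|_{0,\sigma_0}$ for a small $\sigma_0>0$.

**A.1. The entire case.** Under (E), inequality (2.4) is available for every $\sigma$. To justify its use, truncate $\langle k\rangle$ in the exponential weight and pass to the limit. Apply it to $Lf_0=0$, then to $L\nabla_pf_0=-\nabla_qf_0+\gamma\nabla_pf_0$, and then to $g$. All norms $\|\cdot\|_{s,\sigma}$ of $f_0$, $\nabla_pf_0$ and $\rho_0$ are thus bounded on $[0,T]$. Those of $v$, $g$ and $\partial_t^2r$ are at most $C_{s,\sigma}\|h\|$.

As $\rho_0$ is smooth and positive, $\nabla\cdot(\rho_0\nabla\,\cdot)$ is an isomorphism $H^{s+2}\to H^s$ on mean-zero functions, uniformly in $t$. Conjugating multiplication by $\rho_0$ with $e^{\sigma\langle\nabla\rangle}$ changes it, in operator norm on $H^{-1/2}$, by at most
$$C\sum_l(e^{\sigma|l|}-1)\langle l\rangle^{1/2}|\hat\rho_0(t,l)|.$$
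This tends to zero with $\sigma$. So for $\sigma\le\sigma_0$, identity (M) gives
$$\|\nabla v\|_{-1/2,\sigma}\le C\big(\|\partial_t^2r\|_{0,\sigma}+\|g\|_{1/2,\sigma}\big).$$
Take $\sigma(t)=\sigma_0-\Lambda(t-t_0)$ in (2.4), and bound the source term by $C\|\nabla v\|_{-1/2,\sigma}\|g\|_{1/2,\sigma}$. We get
$$\tfrac d{dt}\|g\|_{0,\sigma}^2+2\Lambda\|g\|_{1/2,\sigma}^2\le C_0\big(\|g\|_{1/2,\sigma}^2+\|\partial_t^2r\|_{0,\sigma}^2\big),$$
with $C_0$ independent of $\Lambda$. Choosing $\Lambda=C_0$ and $\delta=\sigma_0/\Lambda$ proves (A.1).

**A.2. The Penrose case.** Subtract the solution of $L\tilde g=0$, $\tilde g(t_0)=g(t_0)$. By (M) and (2.4), its contribution to $\partial_t^2r$ is at most $C\|g(t_0)\|_{2,0}$. We may therefore assume $g(t_0)=0$. In this subsection $\|\cdot\|$ and $\|\cdot\|_{-1}$ denote the norms of $L^2(I;L^2)$ and $L^2(I;H^{-1})$.

*Step 1: the moments.* By the Feynman–Kac formula, the propagator of $L$ from $s$ to $t=s+\tau$ is $\psi\mapsto e^{\gamma d\tau}E\psi(\bar q_\tau,\bar p_\tau)$, where
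$$d\bar q_a=-\bar p_a\,da,\qquad d\bar p_a=(\gamma\bar p_a-F(t-a,\bar q_a))\,da+\sqrt{2\gamma/\beta}\,dB_a,\qquad(\bar q_0,\bar p_0)=(q,p).$$
Let $y=\tau^{-1}\int_0^\tau\bar p_a\,da$, so that $\bar q_\tau=q-\tau y$. The differences $y-p$, $\bar p_\tau-p$ and $\bar q_\tau-q$ are $O(\delta\langle p\rangle+\sup_{a\le\delta}|B_a|)$. Their derivatives in $(q,p)$ of each positive order are $O(\delta)$, uniformly in the noise. For small $\delta$, the map $p\mapsto y$ is thus a global diffeomorphism.

For a polynomial $w$, changing variables before taking the expectation gives
$$\int wg\,dp=\sum_ke^{ik\cdot q}\int_{t_0}^t\hat v(s,k)\int e^{-i(t-s)k\cdot y}\,ik\cdot G_w(t,s,q,y)\,dy\,ds.$$
By the bounds above and the moments of $\sup|B_a|$,
$$G_w=w(y)\nabla_pf_0(t_0,q,y)+O(\delta^{1/2})$$
in every Schwartz seminorm in $(q,y)$, uniformly in $s,t$.

The Fourier transform in $(q,y)$ of a Schwartz kernel is bounded by a seminorm times $\langle l\rangle^{-d-2}\langle\xi\rangle^{-2}$. Moreover
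$$\int_0^\delta|k|\langle\tau k\rangle^{-2}d\tau\le\min(\pi/2,\delta|k|).$$
Young's inequality in time, followed by summation in $l$, yields
$$\Big\|\int wg\,dp\Big\|_{-1}\le C\delta\|v\|,\qquad\Big\|\int wg\,dp-\mathrm{Op}(m_w)v\Big\|\le C\delta^{1/2}\|v\|,\tag{A.2}$$
where
$$m_w(q,\zeta,k)=\int\frac{w(p)\,ik\cdot\nabla_pf_0(t_0,q,p)}{\zeta+ik\cdot p}\,dp.$$

Here $\zeta$ is the Laplace variable in time and $\mathrm{Op}(a)=\sum_le^{il\cdot q}\hat a(l,\partial_t,-i\nabla)$. All symbols are set to zero at $k=0$. If $a$ is holomorphic in $\operatorname{Re}\zeta>0$ and bounded together with its $q$-derivatives, then $\mathrm{Op}(a)$ is causal and bounded on $L^2(I\times\mathbb T^d)$.

Suppose $b$ is another such symbol, with $|\partial_q^\alpha(b(k+l)-b(k))|\le C_\alpha\langle l\rangle/\langle k\rangle$. Then
$$\|(\mathrm{Op}(b)\mathrm{Op}(a)-\mathrm{Op}(ba))v\|\le C\|v\|_{-1},\tag{A.3}$$
because the difference has symbol $\sum_le^{il\cdot q}(b(q,\zeta,k+l)-b(q,\zeta,k))\hat a(l,\zeta,k)$.

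*Step 2: an elliptic symbol.* Put $H=|\nabla|^{-2}(\partial_t+|\nabla|)^2r$. The function $r$ has mean zero, and $r$ and $\partial_tr$ vanish at $t_0$. Hence $\|H\|\le C\|\partial_t^2r\|$. By (M),
$$H=|\nabla|^{-2}\nabla\cdot(\rho_0\nabla v+\nabla\cdot Q-Fr+\gamma j)-2|\nabla|^{-1}\nabla\cdot j+r.$$
We have $|\nabla|^{-2}\nabla\cdot(\rho_0\nabla v)=-\rho_0(t_0)v+O(\delta\|v\|+\|v\|_{-1})$. Thus (A.2) and (A.3) give
$$H=\mathrm{Op}(a)v+O(\delta^{1/2}\|v\|+\|v\|_{-1}),$$
where, with $z=\zeta/|k|$, $\omega=k/|k|$ and coefficients evaluated at $t_0$,
$$a=-\rho_0+\int\frac{(1-i\omega\cdot p)^2\,i\omega\cdot\nabla_pf_0}{z+i\omega\cdot p}\,dp=-(z+1)^2\mathcal P.$$
The last equality follows by writing $1-i\omega\cdot p=(z+1)-(z+i\omega\cdot p)$ and integrating by parts. Two integrations by parts in $\tau$ also give
$$(z+1)^2\mathcal P=\rho_0+\int_0^\infty e^{-z\tau}\Psi(\tau)\,d\tau,\qquad\Psi=(\partial_\tau+1)^2\Big(\tau\int e^{-i\tau\omega\cdot p}f_0\,dp\Big).\tag{A.4}$$
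The function $\Psi$ is smooth and rapidly decaying, uniformly in $(t_0,q,\omega)$. So $a\to-\rho_0$ as $|z|\to\infty$, and (P) with compactness gives $|a|\ge c>0$. Formula (A.4) also bounds $z\partial_za$ and $\nabla_\omega a$, with their $q$-derivatives. Hence (A.3) applies to $b=1/a$.

*Step 3: absorption.* Applying $\mathrm{Op}(1/a)$, we obtain
$$\|v\|\le C\big(\|\partial_t^2r\|+\delta^{1/2}\|v\|+\|v\|_{-1}\big).$$
Elliptic regularity in (M), together with (A.2), gives $\|v\|_{-1}\le C(\|\partial_t^2r\|+\delta\|v\|)$. For small $\delta$ this proves (A.1).

**A.3. Iteration.** By homogeneity, take $\|h\|=1$ and $v=h*\rho_0$. Put $Y(\tau)=\|\partial_t^2r\|_{L^2((0,\tau)\times\mathbb T^d)}$. The energy estimate gives
$$\|g(t_0)\|_+^2\le C\int_0^{t_0}\|\nabla v\|_+^2\,dt.$$
Both $v$ and $\partial_t^2r$ are bounded in all norms $\|\cdot\|_{s,0}$, and under (E) in all norms $\|\cdot\|_{s,\sigma}$. Hölder's inequality in $(t,k)$ therefore turns (A.1) into
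$$x(t_1)\le C_\theta\big(x(t_0)^\theta+Y(t_1)^\theta\big)\qquad\text{for every }\theta<1.$$
Starting from $x(0)=0$, at most $n=\lceil T/\delta\rceil$ steps give $x(\tau)\le CY(\tau)^{\theta^n}$. The number $n$ does not depend on $\theta$, so $\theta^n$ can be made arbitrarily close to one. This proves (Inv). ∎
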